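# FairRecycle: Perfectly Fair Decision Streams from a Finite Sample, with Little Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier trained under a fairness constraint inherits a small bias from its sample and passes that same bias to everyone it serves. We ask whether a finite sample can support decisions that are *jointly and exactly* independent of the protected attributes, for every distribution, when those attributes are never observed in deployment. No fixed non-constant classifier achieves this for even two individuals. We show that a procedure which keeps its sample and gradually discards it achieves this for a number of individuals proportional to the sample size, at vanishing cost. Take any trained model with parity gap $\beta$, and $N$ examples per group. The procedure makes $\Omega(N/\kappa^2)$ perfectly fair decisions, and each differs from the model's with probability $O(\kappa(\beta+\log N/\sqrt N))$. Here $\kappa$ measures how hard it is to guess the group from the features. In general the number of decisions is optimal up to a constant, and the sampling term up to logarithms. For demographic parity we also characterize when a linear number of such decisions is possible.

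## 1. Introduction

A deployed model is judged by its record. An auditor collects its decisions on many people, matches them with a protected attribute, and looks for dependence. Adversarial training [16] imitates such an auditor during learning. Lokhande, Akash, Ravi and Singh [11], building on [1], proposed to replace the adversary by constraints on the output. Their method, FairALM, uses an augmented Lagrangian to seek a fair posterior over classifiers, and its analysis takes the sample to stand for the population. We study whether constraints estimated from a finite sample can deliver what the adversary was meant to enforce: a record in which no test can find any dependence.

**Why does a fair model fail an audit?** A model that meets its constraint on $N$ examples typically has a population gap of order $N^{-1/2}$. The gap may have mean zero over the draw of the sample. But it is shared by all later decisions, so an audit of about $N$ individuals begins to see it. One could give each of $K$ individuals a separate part of the sample, but the estimation error then grows to order $\sqrt{K/N}$.

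**Some existing routes to a guarantee.** A *first* line of work bounds the gap. Hou and Zhang [10] give distribution-free guarantees for attribute-blind classifiers, at tolerances of order $N^{-1/2}$ or more. Bechavod et al. [3] enforce approximate constraints online, and Angelopoulos [2] controls expected risks up to a stability term. A *second* line obtains exact statements from ranks. Chzhen et al. [5] obtain exact parity for one prediction, averaged over samples with equal group sizes, and Mondrian conformal predictors make exactly independent errors online [15]. Both use the group of the individual being served. A *third* line studies exact independence when the distribution is known [4]. We know of no earlier result giving joint independence when the distribution is unknown and the groups stay hidden.

**Scope and contributions.** We give a procedure, FairRecycle, that wraps any trained model, including a deep network. Its decisions are exactly i.i.d. whatever the groups of the individuals are, and it rarely overrules the model (Theorem 5). After each short block of decisions it deletes a constant number of examples per decision. It chooses them so that the remaining examples are *exactly* a fresh sample, independent of the record. We also prove a matching converse and a characterization (Theorem 6 and Corollary 7).

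The idea of keeping a state exactly distributed recalls the randomness recycler of Fill and Huber [7]. Simulating functions of unknown probabilities by nonnegative polynomial estimators is the subject of Bernoulli factories [12]. Determinant weights were used to debias matrix inverses in [6].

## 2. A Primer on Perfect Fairness

**Basic notations.** An individual has features $x$, a label $y$ and a protected attribute $s$. The pair $(s,y)$ places the individual in one of $m$ *cells*, and $P_j$ is the law of $x$ in cell $j$. Parity is required on a set $J\subseteq[m]$ of cells. Decisions lie in a finite set $\mathcal A$ with $|\mathcal A|\ge2$. We fix a target law $\pi$ on $\mathcal A$, with $\pi_*=\min_a\pi_a>0$. Vector norms are sup norms, and matrix norms are the induced ones.

A *mechanism* receives $N\ge2$ independent examples from each $P_j$. It then sees independent features $x_t\sim P_{j_t}$ for $t=1,\dots,K$, and answers each with a decision $\hat y_t$ before seeing the next. It is never told the cells $j_t$.

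**Definition 1.** A mechanism is *perfectly fair* if, for all $P_1,\dots,P_m$ and every sequence $j_1,\dots,j_K$, the decisions $(\hat y_t:j_t\in J)$ are i.i.d. with law $\pi$.

The probability includes the draw of the sample, which the auditor does not see.

**(a) Demographic Parity.** The cells are the values of $s$, and $J=[m]$. The whole vector of decisions is then independent of the whole vector of attributes.

**(b) Equality of Opportunity.** The cells are the pairs $(s,y)$, and $J$ consists of those with $y=1$. Given the labels, the decisions on positive individuals are then independent of all attributes.

### 2.1 Fairness through confusion matrices

Fix a model $h:\mathcal X\to\mathcal A$ and a *proxy* $\gamma:\mathcal X\to[q]$, such as a guess of the cell. Both may be trained on separate data. A randomized model is covered by including its random seed in $x$. The *gap* of $h$ is
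$$\beta=\max_{j\in J,\ a\in\mathcal A}|P_j(h=a)-\pi_a|.$$
For each decision $a$, let $A_a$ be the $m\times q$ matrix with entries $P_j(h=a,\gamma=k)$. We call the proxy *$\kappa$-informative* if every $A_a$ has a right inverse of norm at most $\kappa$.

For two groups, a finite $\kappa$ only asks that the proxy be distributed differently in the two groups among those who receive each decision. The proxy may be barely better than chance.

## 3. How to remove a shared bias?

### 3.1 From fixed classifiers to mechanisms

Training once and deploying the result cannot work. All proofs are in the Appendix.

**Observation 2.** Let $J=[m]=\{1,2\}$ and $\mathcal A=\{0,1\}$. Suppose a perfectly fair mechanism trains $f:\mathcal X\to[0,1]$ and draws its first two decisions independently, with means $f(x_1)$ and $f(x_2)$. Then for every $x$, almost surely $f(x)=\int f\,dP_1$.

### 3.2 Restoring the sample with multipliers

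Only $u=(h(x),\gamma(x))$ will matter, and we write $h(u),\gamma(u)$ for its components. Put $Q=q|\mathcal A|$ and $M=mQ$. The unknown parameter is the vector $p\in[0,1]^M$ with $p_{ju}=P_j(u)$. Testing an example from cell $j$ against one value $u$ gives a *coin* with bias $p_{ju}$. So the sample supplies independent coins for every coordinate of $p$.

We treat the coordinates of $p$ as free variables. A *rule* $\varphi(a|u)$ assigns a probability vector on $\mathcal A$ to each $u$. The model is the rule $h(a|u)=\mathbf 1[h(u)=a]$. The *disparity* of a rule is
$$d_a(\varphi;p)_j=\mathbf 1[j\in J]\sum_up_{ju}\big(\varphi(a|u)-\pi_a\big).$$

Let $p^\circ$ be a pilot estimate of $p$, and let $R_a$ be a right inverse of $A_a(p^\circ)$. Put $B_a(p)=A_a(p)R_a$ and $\Delta=\prod_a\det B_a$. For a vector $v$ of length $m$, define
$$(\Lambda_av)(u)=\mathbf 1[h(u)=a]\,\big(R_aB_a^{-1}v\big)_{\gamma(u)},\qquad\text{so that}\qquad\sum_up_{ju}(\Lambda_av)(u)=v_j. \tag{1}$$
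The vector $B_a^{-1}v$ plays the part of a multiplier that cancels the disparity $v$. The corrected weights are
$$W^\varphi(a,u)=\varphi(a|u)-\big(\Lambda_ad_a(\varphi;p)\big)(u).$$
When $\sum_up_{ju}=1$ for all $j$, (1) gives
$$\sum_up_{ju}W^\varphi(a,u)=\pi_a\quad(j\in J),\qquad\sum_{a,u}p_{ju}W^\varphi(a,u)=1\quad(j\notin J). \tag{2}$$
Both $\Delta$ and $\Delta\Lambda_a$ are polynomials of degree at most one in each coordinate. After multiplication by $\Delta$, (1) and (2) also hold where $\Delta=0$, by the adjugate identity.

**Interpreting the weights.** Suppose $\varphi$ is learned from the coins that we keep. The likelihood of a decision depends on $\varphi$, so each decision reveals something about those coins. By (2), using $W^\varphi$ in place of $\varphi$ removes this dependence.

The weights $W^\varphi(\cdot,u)$ need not sum to one, but for a suitable learner they do so on average. We can then realize them by biasing the choice of which coins to keep. They also involve the unknown $p$, which we estimate from the coins that we discard. The main difficulty is to make this estimate unbiased *and* always nonnegative, using only a constant number of coins per decision.

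## 4. Nonnegative Estimators from Zero-Free Polynomials

Suppose we have $n$ coins per coordinate, and $F$ is a real polynomial of degree at most $n$ in each variable. Define $\widehat F$ by replacing each power $p_i^k$ with $e_k(\mathbf x_i)/\binom nk$. Here $\mathbf x_i$ lists the coins of coordinate $i$, and $e_k$ is the elementary symmetric polynomial.

This is the unique unbiased estimator of $F$ on $[0,1]^M$ that is symmetric within each coordinate [8]. Hence averaging any statistic with mean $F$ over all reorderings of the coins gives $\widehat F$. Reorderings always act within coordinates.

Write $\mathbb D(p,r)=\{z\in\mathbb C^M:\|z-p\|\le r\}$. Our main tool holds for *every* outcome of the coins.

**Lemma 3.** Let $F$ have degree at most $d$ in each variable, let $0<\delta\le1$, and let $n\ge3d/\delta^2$. If the coins have frequencies $\hat p$, then $\widehat F=F(z)$ for some $z\in\mathbb D(\hat p,\delta)$. If $F$ has no zero in this polydisk, then $\widehat F$ has the sign of $F(\hat p)$.

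To handle atypical outcomes we multiply by a gate. For even $n$, let $G(p)$ be the probability that $n/2$ coins per coordinate have frequencies within $\delta$ of $p^\circ$. This is a polynomial in $p$.

**Lemma 4.** Let $F$ have degree at most $d$ in each variable, let $0<\delta\le1$, and let $n\ge3Md/\delta^2$ be even. Put $\xi=4Me^{-n\delta^2/8}$, and let $\|F\|$ be the maximum of $|F|$ on $\mathbb D(p^\circ,3\delta)$.

1. For every outcome, $0\le\widehat G\le1$ and $|\widehat{GF}|\le(1+\xi)\|F\|$.
2. If $F$ has no zero in $\mathbb D(p^\circ,3\delta)$ and $F(p^\circ)>0$, then $\widehat{GF}\ge-\xi\|F\|$ for every outcome.
3. If $p\in[0,1]^M$ and $\|p-p^\circ\|\le\delta/2$, then $G(p)\ge1-\xi$.

## 5. The Algorithm: FairRecycle

The algorithm takes a tuning parameter $\kappa\ge1$. Set
$$D=\max\{2,\lceil\log N\rceil\},\qquad\theta=3^{-D},\qquad C_0=5M+4\log\frac{48M}{\pi_*},\qquad n_0=\Big\lfloor\frac N{3Q}\Big\rfloor,$$
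$$\delta_1=2D\sqrt{\frac{C_0}{n_0}},\qquad\delta_2=\frac{\pi_*}{1000M\kappa},\qquad n_i=2\Big\lceil\frac{C_0D}{\delta_i^2}\Big\rceil\quad(i=1,2).$$
Let $G_i$ be the gate for $(n_i,\delta_i)$, and let $\tau=\max_a\|d_a(h;p^\circ)\|+3Q\delta_1$. To clear denominators we use
$$\omega=\sum_{k=D}^{2D}\binom{2D}k\Delta^k(1-\Delta)^{2D-k},$$
which is divisible by $\Delta^D$ and is close to one near $p^\circ$.

**The learned rule.** Fix $a_0\in\mathcal A$ and put $\alpha=1-10\kappa\tau/\pi_*$. From $n_1$ coins per coordinate, form
$$\varphi(a|u)=\pi_a+\alpha\,\widehat{G_1E_{a,u}},\qquad E_{a,u}=\omega\cdot\Big(h(a|u)-\pi_a-\big(\Lambda_{a_0}d_a(h;p)\big)(u)\Big). \tag{3}$$

**The block weights.** Split an ordered reservoir of coins into $(S',S'')$, where $S''$ holds the last $n_2$ coins of each coordinate. Compute rules $\varphi_1,\dots,\varphi_D$ by (3) from $D$ fixed disjoint segments of $S'$. For decisions $\mathbf a=(a_1,\dots,a_D)$ and inputs $\mathbf u=(u_1,\dots,u_D)$, put
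$$F=\omega\prod_{i=1}^DW^{\varphi_i}(a_i,u_i),\qquad w=\Big(1-(1-4\theta)\widehat{G_2\omega}\Big)\prod_{i=1}^D\pi_{a_i}+(1-4\theta)\,\widehat{G_2F}. \tag{4}$$
Given $S'$, the function $F$ is a polynomial in $p$. Both estimators in (4) are computed from $S''$. Let $\bar w(\mathbf a|\mathbf u)$ be the average of $w$ over all reorderings of the reservoir.

> **Algorithm 1: FairRecycle**
>
> 1. Make $3n_0$ coins per coordinate. Let $p^\circ$ be the frequencies of the first $n_0$. The rest form the reservoir.
> 2. Check that $n_0\ge1$, that $\tau\le\delta_2$, and that each $A_a(p^\circ)$ has a right inverse $R_a$ with $\|R_a\|\le2\kappa$. If not, answer everyone by independent draws from $\pi$.
> 3. Otherwise, repeat $\lfloor n_0/n_2\rfloor$ times:
>    - *(Decide)* Answer the next $D$ individuals, one at a time, according to $\bar w(\cdot|\mathbf u)$.
>    - *(Recycle)* Choose a reordering of the reservoir with probability proportional to $w$. Discard $S''$ and keep $S'$.

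The proof shows that $\bar w$ is a probability law and that its first $i$ decisions depend only on $u_1,\dots,u_i$. So the Decide step is well defined.

### 5.1 Fairness and regret analysis

**Theorem 5.** There is a constant $C$, depending only on $m$, $q$ and $\pi$, such that the following holds whenever $K\le N/(C\kappa^2)$.

1. FairRecycle is perfectly fair for $K$ decisions. This needs no assumption on $h$, $\gamma$ or the distributions.
2. If the proxy is $\kappa$-informative, then for every cell sequence and every $t\le K$,
$$\Pr\big(\hat y_t\ne h(x_t)\mid x_t\big)\le C\kappa\Big(\beta+\frac{\log N}{\sqrt N}\Big).$$

The bound does not grow with $K$. If $\beta=O(N^{-1/2})$, the expected number of extra mistakes relative to $h$ over the whole stream is $O(\sqrt K\log N)$.

### 5.2 Can a sample serve more individuals?

Take $J=[m]$, and draw the cells independently and uniformly. Fix a decision $a$ and a vector $v$ with $\sum_jv_j=0$ and $v_1-v_2=m$. For two groups, $v=(1,-1)$. Let $\eta(x)=\mathbb E[v_{j_t}\mid x_t=x]$. Define
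$$f(x)=\frac1K\sum_t\Pr(\hat y_t=a\mid x_t=x),\qquad\rho_a^2=\frac1K\sum_t\mathbb E\big[\mathbf 1[\hat y_t=a]\,\eta(x_t)^2\big],$$
and $\varepsilon=\max_t\Pr(\hat y_t\ne h(x_t))$.

If $P_1,P_2$ have densities $\psi_1,\psi_2$ with respect to some measure, let $\mu$ have density $\psi_1\psi_2/(\psi_1+\psi_2)$. Then $V=\min_c\int(f-c)^2d\mu$ measures how much the decisions use the features where the two groups overlap.

**Theorem 6.** Every perfectly fair mechanism satisfies, at every distribution,
$$KV\le N\rho_a^2\qquad\text{and}\qquad V\le2\|\eta\|_\infty\,\varepsilon\sqrt{N\log(2/\varepsilon)}.$$
This remains true if the mechanism sees all $K$ feature vectors in advance.

**Corollary 7.** Let $J=[m]$ with $m\ge2$, let the $P_j$ be mutually absolutely continuous, and let $\beta=0$. Consider sequences of perfectly fair mechanisms with $\varepsilon\to0$ at this distribution as $N\to\infty$. Every such sequence has $K=O(N)$. One with $K=\Omega(N)$ exists if and only if, for every $a$, the restrictions of $P_1,\dots,P_m$ to $\{h=a\}$ are linearly independent.

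So to hide the attribute perfectly from a long audit, a mechanism must be able to guess it slightly among the recipients of each decision.

## 6. A Worked Example

Take two groups and $x=(h,\gamma)$. Let $h$ be a uniform bit, independent of the group and of $\gamma$. Let $\gamma$ equal the group with probability $(1+\rho)/2$, where $0<\rho\le1/2$. With $\pi$ uniform we have $\beta=0$ and
$$A_0=A_1=\frac14\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix},\qquad\kappa=\frac2\rho.$$
Theorem 5 gives $\Omega(N\rho^2)$ decisions with $\varepsilon=O(\log N/(\rho\sqrt N))$.

In the other direction, $|\eta|=\rho$, and $\mu$ is $(1-\rho^2)/2$ times the law of $x$. If $\varepsilon\le1/4$, the means of $f$ on $\{h=0\}$ and $\{h=1\}$ differ by at least $1/2$. So $V\ge(1-\rho^2)/32$. Theorem 6 then gives
$$K=O(N\rho^2),\qquad\varepsilon\sqrt{\log(2/\varepsilon)}=\Omega\big(1/(\rho\sqrt N)\big).$$

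**Summary.** The number $N/\kappa^2$ in Theorem 5 is optimal up to a constant, and the term $\kappa/\sqrt N$ is optimal up to logarithms. Applied with $N/K$ examples, the second bound also shows that splitting the sample cannot give $\varepsilon\to0$ when $K$ is proportional to $N$.

## 7. Conclusion

A sample of size $N$ supports $\Theta(N)$ attribute-blind decisions that are jointly and exactly independent of the protected attributes, at vanishing cost in accuracy. The result is information-theoretic: our constants are large and we make no claim of practical efficiency. The best constant in the rate remains open. So does the extension to equalized odds, which needs a different target law for each label.

## 8. Appendix

### 8.1 Proof of Observation 2

Write $P_jf=\int f\,dP_j$. Perfect fairness gives $\mathbb E[P_jf\cdot P_kf]=\pi_1^2$ for all $j,k$. Hence $\mathbb E(P_1f-P_2f)^2=0$, at every pair of distributions.

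Apply this also to $(P_1',P_2)$, where $P_1'=(P_1+\delta_x)/2$. The law of the original sample is absolutely continuous with respect to the law of the new one. So under the original law, almost surely $P_1'f=P_2f=P_1f$. This says $f(x)=P_1f$. ∎

### 8.2 Proof of Lemma 3

We use the Grace–Walsh–Szegő theorem [13]: *if a complex polynomial $\Phi(\zeta_1,\dots,\zeta_d)$ is symmetric and affine in each variable, and all $\zeta_i$ lie in a closed disk, then $\Phi(\zeta_1,\dots,\zeta_d)=\Phi(z,\dots,z)$ for some $z$ in that disk.* We also use that the roots of a high derivative cluster near the mean of the original roots. This is known in general [14], and we prove the case we need.

Consider one coordinate, with coins $x_1,\dots,x_n$ and mean $\bar x$. Let
$$g_l(z)=e_l(z-x_1,\dots,z-x_n)\Big/\binom nl,$$
which is the estimator of $(z-p)^l$. The polynomial $g_d$ is monic and proportional to the $(n-d)$-th derivative of $\prod_i(z-x_i)$. By Rolle's theorem its roots $\zeta_1,\dots,\zeta_d$ lie in $[0,1]$. Comparing coefficients gives
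$$e_k(\zeta)\Big/\binom dk=e_k(x)\Big/\binom nk\qquad(k\le d). \tag{5}$$

The generating function $\Gamma(t)=\prod_i(1+t(z-x_i))$ satisfies
$$(1+tz)(1+t(z-1))\,\Gamma'(t)=n\big(z-\bar x+tz(z-1)\big)\,\Gamma(t).$$
Taking the coefficient of $t^l$ yields
$$(n-l)g_{l+1}=\big[n(z-\bar x)-l(2z-1)\big]g_l-lz(1-z)g_{l-1}.$$
Let $z\in[0,1]$ with $z\ge\bar x+\delta$. We claim that $g_{l+1}\ge(\delta/2)g_l>0$ for $l<d$. This is clear for $l=0$. By induction,
$$(n-l)g_{l+1}\ge\Big(n\delta-l-\frac l{2\delta}\Big)g_l\ge\frac{n\delta}2\,g_l,$$
because $n\ge3d/\delta^2$. So $g_d(z)\ne0$. The substitution $x_i\mapsto1-x_i$, $z\mapsto1-z$ handles $z\le\bar x-\delta$. Thus every $\zeta_i$ is within $\delta$ of $\bar x$.

Now do this in every coordinate. Let $\Phi$ be obtained from $F$ by replacing $p_i^k$ with $e_k(\zeta_{i1},\dots,\zeta_{id})/\binom dk$. By (5), $\widehat F=\Phi(\zeta)$. Applying the Grace–Walsh–Szegő theorem to one block of variables at a time gives $\Phi(\zeta)=F(z)$ with $z\in\mathbb D(\hat p,\delta)$.

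For the sign, move each $\zeta_{il}$ linearly to $\hat p_i$. Along this path $\Phi$ is real, and it is always a value of $F$ on the polydisk. If $F$ has no zero there, $\Phi$ keeps its sign, and it ends at $F(\hat p)$. ∎

### 8.3 Proof of Lemma 4

Fix the coins, and split each coordinate uniformly at random into two halves. Let $I$ indicate that the frequencies of the first half are within $\delta$ of $p^\circ$. Let $\widehat F_2$ be the estimator of $F$ from the second half. By uniqueness,
$$\widehat G=\mathbb E[I],\qquad\widehat{GF}=\mathbb E[I\widehat F_2],$$
where the expectations are over the split.

Let $Y$ be the distance between the frequency vectors of the two halves. Hoeffding's inequality for sampling without replacement [9] gives $\Pr(Y>t)\le2Me^{-nt^2/4}$. Integrating this tail,
$$\mathbb E\big[e^{nY^2/8}\,\mathbf 1[Y>\delta]\big]\le\xi. \tag{6}$$

Lemma 3 applies to the second half, since $M\ge2$. When $I=1$, it gives $\widehat F_2=F(z)$ with $\|z-p^\circ\|\le2\delta+Y$. There are two cases.

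- Suppose $Y\le\delta$. Then $|\widehat F_2|\le\|F\|$. Under the hypothesis of item 2, $F$ is positive at the real points of $\mathbb D(p^\circ,3\delta)$, so Lemma 3 also gives $\widehat F_2>0$.
- Suppose $Y>\delta$. By the maximum principle, a univariate polynomial of degree at most $k$ that is bounded by $b$ on $|t|\le r$ is bounded by $b(|t|/r)^k$ outside that disk. Apply this on the complex line through $p^\circ$ and $z$:
$$|\widehat F_2|\le\|F\|\Big(\frac{2\delta+Y}{3\delta}\Big)^{Md}\le\|F\|\,e^{MdY^2/(3\delta^2)}\le\|F\|\,e^{nY^2/8}.$$

Together with (6), this proves items 1 and 2. Item 3 is Hoeffding's inequality for independent coins. ∎

### 8.4 Proof of Theorem 5

Condition on the pilot. If the check in Algorithm 1 fails, perfect fairness is immediate. So in Steps 1–5 we assume it passes. Then $\theta\le\delta_1\le\tau\le\delta_2$. By the choice of $C_0$, Lemma 4 applies to both gates with $d=3D$ and
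$$\xi\le\tfrac12(\pi_*/6)^D\le\theta. \tag{7}$$
The kept reservoir always has at least $n_0\ge Dn_1$ coins per coordinate. The number of decisions available is
$$D\lfloor n_0/n_2\rfloor\ge\frac{n_0\delta_2^2}{8C_0}\ge\frac N{C\kappa^2}.$$

The **outline** is as follows. Steps 1–3 show that $w\ge0$. Step 4 shows that $\bar w$ is a law that can be sampled sequentially. Step 5 proves fairness, and Step 6 proves accuracy.

**1. Bounds near the pilot.** Write $\mathbb D_i=\mathbb D(p^\circ,3\delta_i)$. On $\mathbb D_2$,
$$\|B_a-I\|\le6q\kappa\delta_2\le\frac{0.006}{m|\mathcal A|}.$$
Hence $\|B_a^{-1}\|\le1.1$ and $\|\Lambda_av\|\le3\kappa\|v\|$. Since $\Delta$ is a product of $m|\mathcal A|$ eigenvalues, also $|\Delta-1|\le1/16$. Therefore
$$|1-\omega|\le\sum_{k<D}\binom{2D}k|\Delta|^k|1-\Delta|^{2D-k}\le(17/64)^D\le\theta.$$
For any rule $\varphi$ and any $z\in\mathbb D_i$,
$$\|d_a(\varphi;z)-d_a(\varphi;p^\circ)\|\le3Q\delta_i. \tag{8}$$
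Finally, $\omega/\Delta^D$ has degree at most $D$ in each variable, and $\Delta W^\varphi$ has degree at most $2$. So $F$ is a polynomial of degree at most $3D$ in each variable. The same holds for $\omega$ and $E_{a,u}$.

**2. The learned rule.** On $\mathbb D_1$, (8) gives $\|d_a(h;z)\|\le\tau$. So
$$\big|E_{a,u}-(h(a|u)-\pi_a)\big|\le\theta+3(1+\theta)\kappa\tau\le5\kappa\tau. \tag{9}$$
By Lemma 4, for every outcome of the coins,
$$\varphi(a|u)=\pi_a+\alpha\Big(\widehat G_1\cdot\big(h(a|u)-\pi_a\big)+r_{a,u}\Big),\qquad|r_{a,u}|\le10\kappa\tau\le\pi_*/2.$$
The choice of $\alpha$ makes this nonnegative. Also $\sum_aE_{a,u}=0$, since $\sum_ad_a(h;p)=0$. So $\varphi$ is a rule, and $\varphi(h(u)|u)\ge\pi_*/2$.

For $j\in J$ we have $d_a(\varphi;p^\circ)_j=\alpha\widehat{G_1L}$, where
$$L=\sum_up^\circ_{ju}E_{a,u}=\omega\cdot\big(d_a(h;p^\circ)-B_{a_0}^{-1}d_a(h;p)\big)_j.$$
On $\mathbb D_1$ we have $|L|\le3\tau$, so $\|d_a(\varphi;p^\circ)\|\le6\tau$. With (8), this gives on $\mathbb D_2$
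$$\|\Lambda_ad_a(\varphi;z)\|\le3\kappa(6\tau+3Q\delta_2)\le\pi_*/4. \tag{10}$$

The mean of the rule is $\bar\varphi(a|u)=\pi_a+\alpha G_1E_{a,u}$. By (1),
$$d_a(\bar\varphi;p)=0\qquad\text{for all }p\in[0,1]^M. \tag{11}$$

**3. The weights are nonnegative.** Consider a factor $W^{\varphi_i}(a_i,u_i)$ of $F$ on $\mathbb D_2$. If $a_i\ne h(u_i)$, it is the constant $\varphi_i(a_i|u_i)\ge0$. If $a_i=h(u_i)$, its real part is at least $\pi_*/4$, by Step 2. In both cases its modulus is at most $2$.

So either $F$ is identically zero, or it has no zero in $\mathbb D_2$ and $F(p^\circ)>0$. Also $\|F\|\le2^{D+1}$. Lemma 4 and (7) give
$$\widehat{G_2F}\ge-(\pi_*/3)^D,\qquad1-(1-4\theta)\widehat{G_2\omega}\ge1-(1-4\theta)(1+\theta)^2\ge\theta.$$
Hence $w\ge\theta\pi_*^D-(\pi_*/3)^D=0$.

**4. The weights define a sequential law.** Let the reservoir consist of independent coins with any parameter $p\in[0,1]^M$, and put $\Omega=(1-4\theta)G_2\omega$. The rules $\varphi_i$ are independent, and $W^\varphi$ is affine in $\varphi$. By (11), $W^{\bar\varphi}=\bar\varphi$. Therefore
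$$\mathbb E\,w=H(\mathbf a|\mathbf u):=(1-\Omega)\prod_i\pi_{a_i}+\Omega\prod_i\bar\varphi(a_i|u_i). \tag{12}$$
This holds where $\Delta\ne0$, and hence everywhere, because both sides are polynomials. By uniqueness, $\bar w=\widehat H$.

The sum of $H$ over $\mathbf a$ is the constant $1$. Its sum over $a_{i+1},\dots,a_D$ does not depend on $u_{i+1},\dots,u_D$. The map $H\mapsto\widehat H$ is linear, so $\bar w$ has both properties for every reservoir. With Step 3, the algorithm is well defined.

**5. The kept coins are fresh.** Now let $p$ be the true parameter, and fix the cells $j_1,\dots,j_D$ of a block. Suppose the reservoir entering the block has the product law, which we denote by $\mathbb P_p$.

This law is invariant under reordering. So, given $\mathbf u$, the probability of deciding $\mathbf a$ and ending with the ordered reservoir $(S',S'')$ is $\mathbb P_p(S')\,\mathbb P_p(S'')\,w$. Summing over $S''$ gives
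$$\Pr(\mathbf a,S'\mid\mathbf u)=\mathbb P_p(S')\Big[(1-\Omega)\prod_i\pi_{a_i}+\Omega\prod_iW^{\varphi_i}(a_i,u_i)\Big],$$
where the last term is read as a polynomial in $p$. Average over independent $u_i\sim P_{j_i}$, and sum over the $a_i$ with $j_i\notin J$. By (2),
$$\boxed{\ \Pr\big((a_i)_{j_i\in J},\,S'\big)=\mathbb P_p(S')\prod_{i:\,j_i\in J}\pi_{a_i}.\ }$$
So the constrained decisions are i.i.d. with law $\pi$. The kept reservoir is independent of them and again has the product law. Later blocks depend on the past only through that reservoir. Induction over blocks proves part 1. An incomplete last block is covered by Step 4.

**6. Accuracy.** We may assume $n_0\ge1$ and $\beta+4Q\delta_1\le\delta_2$, since otherwise the claimed bound exceeds one for large $C$. By Hoeffding's inequality, $\|p^\circ-p\|\le\delta_1/2$ except with probability at most $\theta$.

On that event, $\tau\le\beta+4Q\delta_1\le\delta_2$ and $\|A_a(p^\circ)-A_a(p)\|\le1/(2\kappa)$. If $R$ is a right inverse of $A_a(p)$ with $\|R\|\le\kappa$, then $R(A_a(p^\circ)R)^{-1}$ is a right inverse of $A_a(p^\circ)$ with norm at most $2\kappa$. So the check passes.

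By Step 5, each block starts with a reservoir that has the product law and is independent of that block's individuals. By (12), given the pilot,
$$\Pr(\hat y_t=a\mid x_t)=\pi_a+\alpha\,\Omega\,G_1E_{a,u_t}.$$
By Step 1 and Lemma 4(3), $\alpha\Omega G_1=1+O(\kappa\tau)$. Taking $a=h(x_t)$ and using (9), the displayed probability is $1-O(\kappa\tau)$. Since $\delta_1=O(\log N/\sqrt N)$ and $\theta\le1/N$, part 2 follows. ∎

### 8.5 Proof of Theorem 6

Put $I_t=\mathbf 1[\hat y_t=a]$ and $\sigma_t=v_{j_t}$. Given the sample, the features and the decisions, the $\sigma_t$ are independent with means $\eta(x_t)$. By perfect fairness, the decisions are independent of the $\sigma_t$, which are i.i.d. with mean zero. So for $t\ne t'$,
$$\mathbb E[I_t\eta(x_t)]=\mathbb E[I_t\sigma_t]=0,\qquad\mathbb E[I_tI_{t'}\eta(x_t)\eta(x_{t'})]=\mathbb E[I_tI_{t'}\sigma_t\sigma_{t'}]=0.$$
Hence $T=\sum_tI_t\eta(x_t)$ satisfies $\mathbb ET=0$ and $\mathbb ET^2=K\rho_a^2$.

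Assume $V>0$. Let $c$ attain the minimum defining $V$, and let $\nu=(f-c)\mu$. This signed measure has total mass zero, and $|d\nu/dP_j|\le1$ for $j=1,2$. Replace $(P_1,P_2)$ by $(P_1+r\nu,P_2-r\nu)$, with $|r|<1$.

The mixture $\bar P=\frac1m\sum_jP_j$ is unchanged, so the deployment features keep their law. The function $\eta$ becomes $\eta+r\,d\nu/d\bar P$. The identity $\mathbb ET=0$ holds for every $r$, and its left side is a polynomial in $r$. Its derivative at zero gives
$$KV=K\int f\,d\nu=-\mathbb E[TZ],\qquad Z=\sum_{\text{sample 1}}\frac{d\nu}{dP_1}-\sum_{\text{sample 2}}\frac{d\nu}{dP_2}. \tag{13}$$
By the definition of $\mu$, we have $\mathbb EZ^2=NV$. Cauchy–Schwarz gives $(KV)^2\le K\rho_a^2\cdot NV$, which is the first inequality.

For the second, $Z$ is centered and independent of the $x_t$. So in (13) we may replace $I_t$ by $I_t-\mathbf 1[h(x_t)=a]$. This vanishes outside the event $\mathcal E_t=\{\hat y_t\ne h(x_t)\}$. Thus
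$$KV\le\|\eta\|_\infty\sum_t\mathbb E\big[|Z|\,\mathbf 1_{\mathcal E_t}\big].$$
Since $Z$ is a sum of $2N$ independent centered variables in $[-1,1]$, we have $\mathbb Ee^{\lambda|Z|}\le2e^{\lambda^2N}$. Apply Jensen's inequality conditionally on $\mathcal E_t$ and optimize over $\lambda$:
$$\mathbb E\big[|Z|\ \big|\ \mathcal E_t\big]\le2\sqrt{N\log(2/\Pr(\mathcal E_t))}.$$
The function $s\sqrt{\log(2/s)}$ is increasing on $(0,1]$, which completes the proof. ∎

### 8.6 Proof of Corollary 7

If $\varepsilon\to0$, then $f\to\mathbf 1[h=a]$ in $L^1(\bar P)$. The measure $\mu$ is equivalent to $P_1$, and $0<\pi_a<1$. So $V$ tends to a positive limit. Since $\rho_a\le\|v\|$, Theorem 6 gives $K=O(N)$.

Suppose $\sum_jv_jP_j$ vanishes on $\{h=a\}$ for some $v\ne0$. Taking total masses gives $\sum_jv_j=0$. After relabeling and rescaling we may assume $v_1-v_2=m$. Then $\eta=0$ on $\{h=a\}$, so $\rho_a^2\le\|v\|^2\varepsilon\to0$. Theorem 6 gives $K=o(N)$.

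Conversely, suppose the restrictions are linearly independent for every $a$. Then the vectors $(P_j(S))_{j\le m}$, for measurable $S\subseteq\{h=a\}$, span $\mathbb R^m$. For each $a$, choose $m$ sets whose vectors form a basis. Let $\gamma$ index the atoms of the finite partition generated by all these sets. Every $A_a$ then has rank $m$, so $\gamma$ is $\kappa$-informative for some finite $\kappa$. Theorem 5 gives $K=\Omega(N)$ with $\varepsilon=O(\log N/\sqrt N)$. ∎
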